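# Predicting the Labelling of a Graph at the Mincut Limit: A Sharp Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum $p$-seminorm interpolation is an online method for predicting the boolean labels of the vertices of a graph. Herbster and Lever bounded its mistakes in terms of the cut size and a resistive cover. Their bound diverges as $p\to1$, where the method becomes prediction with a label-consistent mincut. We determine how far the bound can be repaired. Over connected graphs of resistance diameter $R$ and labellings of cut size $\Phi$, the worst-case number of mistakes of mincut prediction, as a function of $\Phi R$, is

$$\Theta\Big(\exp\big(\pi\sqrt{\Phi R/2}\,\big)\Big),$$

against $\mathcal O(\Phi R)$ when $p=2$. The lower bound holds on simple unweighted graphs for every tie-breaking rule. The upper bound holds on weighted graphs of any size, uniformly in $p\in[1,2]$. More generally, for each fixed $s\in(1,2]$ we find, up to a constant factor, the best bound in terms of cut size and an $s$-resistive cover that is valid for all $p\in[1,s]$. In this bound the covering number is a multiplier rather than a summand.

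## 1 Introduction

We consider online prediction of the labels of a known graph. On each trial an adversary names a vertex, the learner guesses its label in $\{-1,1\}$, and the label is revealed. We count wrong guesses, and compare their number with the cut size $\Phi$ of a labelling that agrees with all the trials.

Two classical strategies are to predict with a minimum cut consistent with the labels seen so far [3], and to predict with the harmonic extension of those labels [16]. Herbster and Lever [10] placed these at the ends $p=1$ and $p=2$ of one family, minimum $p$-seminorm interpolation. Suppose that the queried vertices are covered by $N$ sets of $p$-resistance diameter at most $\rho$. Their main result [10, Corollary 3] is that for $p\in(1,2]$ the set $\mathcal M$ of mistaken trials satisfies

$$|\mathcal M|\le N+\frac{4(\rho\Phi)^{2/p}}{p-1}.\tag{1}$$

Lowering $p$ shrinks the resistances, and on graphs of large diameter their tuning sends $p$ towards $1$. At $p=1$, however, (1) says nothing. One might hope to remove the singularity by measuring the cover in a stronger resistance, such as the ordinary one. The obvious bad example for the mincut leaves this hope open: an $n$-vertex path with slowly increasing weights forces about $n$ mistakes, but there $\Phi R$ is also of order $n$.

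We show that the singularity can be removed in this way, that the price is exponential, and what the price is up to a constant factor. For a cover by $N$ sets of ordinary resistance diameter at most $\rho$, the best bound valid for all $p\in[1,2]$ is

$$\Theta\Big(N\exp\big(\pi\sqrt{\rho\Phi/2}\,\big)\Big).$$

Theorems 1 and 2 prove this, together with its analogue for every $s$-resistance with $s\in(1,2]$. One family of graphs is extremal for all $s$. On these graphs every mincut predictor makes at least $n$ mistakes while harmonic interpolation makes $\mathcal O(\log^2 n)$.

We draw two consequences. First, up to factors polynomial in $\Phi R$, the worst case at exponent $p$ is the smaller of $1/(p-1)$ and $\exp(\pi\sqrt{\Phi R/2})$. Second, for a cut of size $\alpha k$ in an unweighted graph of $k$-wide diameter $\Delta$, with $\alpha\ge2$ and $\Delta\ge64\alpha$, the tuned bound $\mathcal O(\alpha^2\log(\Delta/\alpha))$ of [10] becomes $(\Delta/\alpha)^{\Theta(\alpha)}$ at $p=1$, in the worst case over $k$.

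## 2 Background and preliminaries

Graphs $\mathcal G=(V,E)$ are finite, undirected and connected, with edge weights $A_{ij}>0$. For $f\in\mathbb R^V$ and $p\in[1,2]$ the *power* of $f$ is

$$P_p(f):=\|f\|_{\mathcal G,p}^p=\sum_{(i,j)\in E}A_{ij}|f_i-f_j|^p .$$

A superscript names the graph when needed. The *cut size* of $u\in\{-1,1\}^V$ is $\Phi(u):=2^{-p}P_p(u)$, the weight of the edges whose ends disagree. We write $\vee$ and $\wedge$ for pointwise maximum and minimum. Clipping $f$ to an interval does not increase its power. For any constant $c$, the absolute differences of $f\vee c$ and $f\wedge c$ across an edge add up to that of $f$, so

$$P_p(f\vee c)+P_p(f\wedge c)\le P_p(f).\tag{2}$$

We reserve $p$ for the exponent of the algorithm and use $s\in(1,2]$ for that of the resistance. The *$s$-resistance* $r_s(i,j)$ is the least $r$ such that

$$|f_i-f_j|^s\le r\,P_s(f)\qquad\text{for all }f\in\mathbb R^V .$$

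Its maximum over pairs is $R_s(\mathcal G)$, and $R=R_2$ is the usual resistance diameter. Adding edges or increasing weights cannot increase $r_s$ (Rayleigh's principle), and $r_p\le r_s$ when $p\le s$ [10, Section 4.1.2]. The *covering number* $\mathcal N(X,\rho,r_s)$ is the least number of sets of $r_s$-diameter at most $\rho$ that cover $X\subseteq V$.

The *$k$-wide diameter* $\Delta_k(\mathcal G)$ of an unweighted graph is the least $\Delta$ such that any two vertices are joined by $k$ edge-disjoint paths of length at most $\Delta$. By [10, equation (19)],

$$R_s(\mathcal G)\le\Delta_k(\mathcal G)^{s-1}/k.\tag{3}$$

For a graph on $\{0,\dots,L\}$ and $0\le l<L$, the $l$-th *threshold cut* is the total weight between $\{0,\dots,l\}$ and $\{l+1,\dots,L\}$.

Our constants come from the measure $d\mu(z)=dz/(1-z)^2$ on $\mathbb R$, which is invariant under $z\mapsto1/z$. For $\gamma>1$ let

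$$c_\gamma:=\int_{\mathbb R}\big|\ln|z|\big|^\gamma d\mu=2\int_{|z|>1}(\ln|z|)^\gamma d\mu=4\,\Gamma(\gamma+1)\sum_{k\ \mathrm{odd}}k^{-\gamma}.\tag{4}$$

For the last equality, fold the integral onto $(0,1)$ and use $(1-z)^{-2}+(1+z)^{-2}=2\sum_{k\ \mathrm{odd}}kz^{k-1}$. Define

$$\kappa_s:=(2^{1-s}c_s)^{1/s}=\Big(2^{3-s}(1-2^{-s})\,\Gamma(s+1)\,\zeta(s)\Big)^{1/s}.$$

Then $c_2=\pi^2$ and $\kappa_2=\pi/\sqrt2$. Comparing the sum in (4) with an integral gives, for $s\in(1,2]$,

$$\frac2{s-1}\le c_s\le\frac{16}{s-1},\qquad 1\le\kappa_s\le c_s.\tag{5}$$

The constants in $\mathcal O_s$ and $\Theta_s$ depend only on $s$.

### 2.1 Previous work

Mistake bounds of order $\Phi R$ were proved for the graph perceptron in [13], and (1) gives one for harmonic interpolation. A limitation of the endpoint $p=2$ was found in [11], where it makes $\Omega(\sqrt{|V|})$ mistakes with one cut edge. Algorithms based on paths and spanning trees achieve bounds logarithmic in $|V|$ [5, 6, 11].

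For the endpoint $p=1$, the closest results are positive. Mincut prediction with suitable tie-breaking is optimal up to a constant factor on unweighted trees [5]. Herbster, Pasteris and Ghosh [12] studied the zero-temperature Ising model, which predicts by a vote of the label-consistent mincuts, and an efficient substitute for it. They obtained optimality on trees and per-cluster bounds on general graphs. These guarantees are not functions of $\Phi R$. We know of no earlier upper bound for mincut prediction in terms of $\Phi R$ alone, and of no superlinear lower bound.

Several ingredients have precedents. Bounding mistakes by extracting a family of thresholds is an idea used for general concept classes in [1]. Our extraction uses the standard uncrossing of minimisers of a submodular function. The optimal Euclidean margin of $n$ thresholds is asymptotically $\pi/(2\ln n)$ [7], and Lemma 9 is an $s$-resistive counterpart of that upper bound on the margin. The integral (4) is, up to normalisation, a moment of the Hilbert transform of an interval, whose distribution is computed in [15]. Logarithmic test functions for the inverse-square kernel appear in work on fractional Moser–Trudinger inequalities [14]. It is well known that inverse-square conductances on a line give ordinary resistances of logarithmic order; see for instance [4]. We need the leading constant for every $s$, with a bounded additive error in $\ln n$.

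## 3 Minimum $p$-seminorm interpolation down to $p=1$

Figure 1 gives the algorithm of [10], with $p=1$ now allowed.

> **Parameters:** a graph $\mathcal G$ and $p\in[1,2]$. Initially $\mathcal M=\emptyset$.
>
> On trial $t=1,\dots,\ell$:
>
> 1. Receive a vertex $i_t$.
> 2. Choose $w_t\in\operatorname{argmin}\{P_p(f): f(i_{t'})=y_{t'}\text{ for all }t'<t\}$.
> 3. Predict the sign of $w_t(i_t)$ and receive $y_t\in\{-1,1\}$.
> 4. If $y_t\,w_t(i_t)\le0$, add $t$ to $\mathcal M$.

*Figure 1: $p$-interpolation.*

When $p=1$ the minimiser need not be unique. All our results hold for every way of choosing it, including choices that depend on $i_t$. By the co-area formula every label-consistent mincut is a minimiser at $p=1$. We speak of a *mincut predictor* when each $w_t$ is such a boolean labelling. A majority vote of the mincuts is an example, since it agrees at $i_t$ with one of them. Clipping preserves signs and minimality, so we assume throughout that $w_t\in[-1,1]^V$.

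**Theorem 1** *For each $s\in(1,2]$ there is a constant $K_s$ with the following property. Let $p\in[1,s]$ and $\rho>0$. On any graph, for any trial sequence with input set $X$ that is consistent with $u\in\{-1,1\}^V$, $p$-interpolation satisfies*

$$|\mathcal M|\le K_s\,\mathcal N(X,\rho,r_s)\,\exp\!\big(\kappa_s(\rho\,\Phi(u))^{1/s}\big).\tag{6}$$

*When $p=1$ it also satisfies*

$$|\mathcal M|\le4e\,\mathcal N(X,\rho,r_s)\,\exp\!\big(\kappa_s(b\rho\,\Phi(u))^{1/s}\big),\tag{7}$$

*with $b=1$ for a mincut predictor and $b=2$ in general.*

The proof is in Appendix A. Our main result is that only the constant $K_s$ in (6) can be improved.

**Theorem 2** *There are constants $C_s>0$, for $s\in(1,2]$, with the following property. For all integers $n\ge3$ and $N\ge1$ there are a simple unweighted graph, a labelling $u\in\{-1,1\}^V$ and a trial sequence consistent with $u$ such that:*

1. *For every $s\in(1,2]$ we have $\mathcal N(V,\rho_s,r_s)\le N$, where $\rho_s$ is defined by $\kappa_s(\rho_s\Phi(u))^{1/s}=\ln n+C_s$.*
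2. *Whenever $0\le p-1\le1/(200\,Nn\ln^2(Nn))$, $p$-interpolation satisfies*

$$|\mathcal M|\ge Nn=e^{-C_s}\,N\exp\!\big(\kappa_s(\rho_s\Phi(u))^{1/s}\big).$$

## 4 Lower bounds for interpolation on a graph

We first build a network on a line whose threshold cuts and resistances are both small. We then adjust it so that the threshold cuts increase slowly from left to right. If positive labels are revealed in that order, the mincut always lies just before the next query.

### 4.1 An extremal resistive network

Let $n\ge3$. Divide the real line into the cells

$$D_0=(-\infty,\tfrac12),\qquad D_i=(i-\tfrac12,i+\tfrac12)\ \ (0<i<n),\qquad D_n=(n-\tfrac12,\infty).$$

The graph $\mathcal B_n$ has vertex set $\{0,\dots,n\}$. The edges of the cycle $0,1,\dots,n,0$ have weight $B_{ij}=1$. Every other pair is a *chord*, of finite weight

$$B_{ij}:=\int_{D_i}\int_{D_j}\frac{d\eta\,d\xi}{(\xi-\eta)^2}.$$

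**Lemma 3** *Every threshold cut of $\mathcal B_n$ is less than $\ln n+4$.*

**Proof:** The chords in the $l$-th cut involve only pairs $\xi<l+\frac12<\eta$ with $\eta-\xi\ge1$. At least one point of such a pair lies in a bounded cell, and hence within distance $n$ of $l+\frac12$. For a given difference $\eta-\xi=\lambda$, the possible $\xi$ therefore have measure at most $\min(\lambda,2n)$. So the chords contribute at most

$$\int_1^\infty\frac{\min(\lambda,2n)}{\lambda^2}\,d\lambda=\ln(2n)+1 .$$

The cycle contributes $2$. ■

**Lemma 4** *For each $s\in(1,2]$ there is a constant $C_s\ge7$ such that, for all $n\ge3$,*

$$R_s(\mathcal B_n)\le\kappa_s^{-s}(\ln n+C_s)^{s-1}.$$

**Proof:** Fix $0<a<n$ and put $q=s/(s-1)$. We construct a flow from $a$ to $0$ out of the current of a logarithmic potential. Translate the line so that $D_a=(-\frac12,\frac12)$. All bounded cells then lie in $(-n,n)$. Let $\psi(t)=|t|^{s-1}\operatorname{sgn}t$ and

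$$J(\xi,\eta):=\frac{\psi(\ln|\eta/\xi|)}{(\xi-\eta)^2}=-J(\eta,\xi).$$

The substitution $\eta=z\xi$ turns $d\xi\,d\eta/(\xi-\eta)^2$ into $(d\xi/|\xi|)\,d\mu(z)$. Hence for every $\beta>0$,

$$\iint_{|\xi|<\beta<|\eta|}J=\int_{|z|>1}(\ln|z|)^{s-1}\cdot2\ln|z|\;d\mu=c_s,\tag{8}$$

and the integrand is positive on this region. For distinct $i,j$ with $\{i,j\}\ne\{0,n\}$, define the current $I_{ij}:=\iint_{D_i\times D_j}J$. The next two estimates show in particular that these integrals converge absolutely.

*Chords.* By Hölder's inequality,

$$B_{ij}^{1-q}|I_{ij}|^q\le\iint_{D_i\times D_j}\frac{\big|\ln|\eta/\xi|\big|^s}{(\xi-\eta)^2}.$$

The integrand is symmetric, so we may order each pair of points by $|\xi|<|\eta|$. A pair belonging to a chord has $|\eta|>\frac12$, because the points are not both in $D_a$. It has $|\xi|<n$, because one of them is in a bounded cell. Thus $1/(2|z|)<|\xi|<n$, and

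$$\sum_{\text{chords}}B_{ij}^{1-q}|I_{ij}|^q\le\int_{|z|>1}(\ln|z|)^s\cdot2\ln(2n|z|)\,d\mu=c_s\ln(2n)+c_{s+1}.\tag{9}$$

*Consecutive cells.* If the common endpoint of $D_i$ and $D_{i+1}$ is $\pm\beta$, then one cell lies inside $(-\beta,\beta)$ and the other outside it. So $|I_{i,i+1}|\le c_s$ by (8). We use this for the at most four such edges that touch $0$, $a$ or $n$.

For any other such edge let $d=\min(|i-a|,|i+1-a|)\ge1$. Both cells lie on one side of the origin, at distance at least $d/2$ from it, so $\big|\ln|\eta/\xi|\big|\le2|\xi-\eta|/d$. Therefore

$$|I_{i,i+1}|\le(2/d)^{s-1}\int_0^1\!\!\int_0^1(\sigma+\sigma')^{s-3}\,d\sigma\,d\sigma'=\mathcal O_s(d^{1-s}).$$

Each $d$ occurs at most twice and $\sum_d d^{-s}<\infty$. It follows that

$$\sum_{i=0}^{n-1}|I_{i,i+1}|^q=\mathcal O_s(1).\tag{10}$$

*Conservation.* Let $D\ne D_a$ be a bounded cell. For $\delta>0$, let $J_\delta$ equal $J$ where $\big|\ln|\eta/\xi|\big|>\delta$ and zero elsewhere. It is absolutely integrable on $D\times\mathbb R$, since $\int_Dd\xi/|\xi|<\infty$. Its integral there vanishes, because $\psi$ is odd and $\mu$ is invariant under $z\mapsto1/z$. Its integral over $D\times D$ vanishes by antisymmetry. Subtracting and letting $\delta\to0$, dominated convergence gives $\iint_{D\times D^c}J=0$. So the net current is zero at every vertex other than $0,a,n$.

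By (8) with $\beta=\frac12$, the net current out of $a$ is $c_s$. The vertices $0$ and $n$ together absorb this amount. Of the two unbounded cells, take one whose endpoint is farthest from the origin, at distance $\beta$. All bounded cells lie in $(-\beta,\beta)$, so by (8) its vertex absorbs an amount in $[0,c_s]$. The same then holds for the other vertex. Let $I_{n0}=-I_{0n}$ be the amount absorbed by $n$. Now $I$ is a flow of value $c_s$ from $a$ to $0$, and by (9) and (10),

$$\sum_{i<j}B_{ij}^{1-q}|I_{ij}|^q\le c_s(\ln n+C_s)$$

for a constant $C_s$ independent of $a$ and $n$.

*Resistance.* For every $f$, Hölder's inequality gives

$$c_s|f_a-f_0|=\Big|\sum_{i<j}I_{ij}(f_i-f_j)\Big|\le\big(c_s(\ln n+C_s)\big)^{1/q}P_s(f)^{1/s}.$$

Hence $r_s(a,0)\le r:=(\ln n+C_s)^{s-1}/c_s$. Since $r_s(n,0)\le1$, we may enlarge $C_s$ so that $C_s\ge7$ and this bound holds for every vertex $a$.

It remains to use a case of the triangle inequality of [9], which we prove directly. Given $f$ with $f_a\ge f_{a'}$, clip it to $[f_{a'},f_a]$. Applying (2) with $c=f_0$,

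$$r\,P_s(f)\ge(f_a-f_0)^s+(f_0-f_{a'})^s\ge2^{1-s}(f_a-f_{a'})^s .$$

So $R_s(\mathcal B_n)\le2^{s-1}r$, which is the claim. ■

### 4.2 Forcing mistakes on unweighted graphs

The next lemma turns any network with small threshold cuts into a hard unweighted instance.

**Lemma 5** *Let $\mathcal B$ be a graph on $\{0,\dots,L\}$, $L\ge3$, with rational weights $B_{ij}$ and all threshold cuts at most an integer $\Lambda\ge1$. Put $W=L(\Lambda+1)$. There are an integer $Q\ge1$, a simple unweighted graph $\mathcal G$ whose vertices are partitioned into cliques $V_0,\dots,V_L$, and a labelling $u$ with $\Phi(u)=Q(\Lambda+1)$, such that:*

*(a) Each clique has at least $3Q$ vertices, and at least $QB_{ij}$ edges join $V_i$ to $V_j$.*

*(b) For every $s\in(1,2]$, if a set $Y$ of at least two vertices has $r_s$-diameter at most $\rho$ in $\mathcal B$, then $\bigcup_{i\in Y}V_i$ has $r_s$-diameter at most $\rho(\Lambda+2)/\Phi(u)$ in $\mathcal G$.*

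*(c) On a fixed trial sequence consistent with $u$, $p$-interpolation makes at least $L$ mistakes whenever $0\le p-1\le1/(8W\ln W)$.*

**Proof:** For each $0\le l<L$, add weight to the pair $(l,l+1)$ until the $l$-th threshold cut equals

$$\Phi_l:=\Lambda+\frac{l+1}{L}.$$

This changes no other threshold cut. Call the resulting graph $\mathcal A$, with weights $A_{ij}$. Every edge crosses a threshold, so the total weight is at most $W$. Let $Q$ be a common denominator of the weights, and let $\delta=1/(8W)$. Choose an integer $K$ so large that

$$\Big(1+2\sqrt{2QW/(K-1)}\Big)^2\le1+\delta.$$

In particular $K-1\ge2QW\ge3Q$. To form $\mathcal G$, replace each vertex $i$ by a $K$-clique $V_i$ and join $V_i$ to $V_j$ by any $QA_{ij}$ distinct edges. Let $u$ be $-1$ on $V_L$ and $+1$ elsewhere. Then $\Phi(u)=Q\Phi_{L-1}=Q(\Lambda+1)$, and (a) holds.

We compare the two graphs. Let $p\in[1,2]$ and let $f$ be a function on $\mathcal G$. Two vertices of a clique are joined by $K-1$ edge-disjoint paths of length at most two, so $f$ varies within each clique by at most

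$$\omega:=\big(2P_p^{\mathcal G}(f)/(K-1)\big)^{1/p}.$$

Choose any representative from each clique, and let $\bar f$ be the resulting function on $\mathcal A$. At most $QW$ edges run between cliques. Moving their ends to the representatives changes each difference by at most $2\omega$. Minkowski's inequality gives

$$\big(QP_p^{\mathcal A}(\bar f)\big)^{1/p}\le P_p^{\mathcal G}(f)^{1/p}+2\omega(QW)^{1/p},$$

and by the choice of $K$,

$$Q\,P_p^{\mathcal A}(\bar f)\le(1+\delta)\,P_p^{\mathcal G}(f).\tag{11}$$

For (b), two vertices in different cliques indexed by $Y$ can both be taken as representatives. By (11) and Rayleigh's principle, their $s$-resistance is at most $(1+\delta)\rho/Q$. Two vertices in one clique have $s$-resistance at most $2/(K-1)\le1/(QW)$. This is at most $\rho/Q$, since testing with the indicator of a vertex of $Y$ shows $\rho\ge1/W$. As $(1+\delta)(\Lambda+1)\le\Lambda+2$, (b) follows.

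For (c), fix representatives $v_i\in V_i$ and present

$$(v_L,-1),\ (v_0,+1),\ (v_1,+1),\ \dots,\ (v_{L-1},+1).$$

When $v_0$ is queried the interpolant is the constant $-1$, which is a mistake. Now let $w$ be the interpolant when $v_{l+1}$ is queried, where $0\le l\le L-2$, and put $f=(w+1)/2$. Then $\bar f$ takes values in $[0,1]$, with $\bar f_0=\dots=\bar f_l=1$ and $\bar f_L=0$. Dropping absolute values and summing by parts,

$$P_1^{\mathcal A}(\bar f)\ge\sum_{i<j}A_{ij}(\bar f_i-\bar f_j)=\sum_{j=l}^{L-1}\Phi_j(\bar f_j-\bar f_{j+1})=\Phi_l+\frac1L\sum_{j=l+1}^{L-1}\bar f_j .$$

On the other hand, the labelling that is positive exactly on $V_0\cup\dots\cup V_l$ is consistent with the earlier trials. Thus $P_p^{\mathcal G}(f)\le Q\Phi_l$. By Hölder's inequality, (11) and $\Phi_l\ge1$,

$$P_1^{\mathcal A}(\bar f)\le P_p^{\mathcal A}(\bar f)^{1/p}\,W^{1-1/p}\le(1+\delta)W^{p-1}\Phi_l\le e^{1/(4W)}\Phi_l<\Phi_l+\frac{\Phi_l}{2W}\le\Phi_l+\frac1{2L}.$$

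Together these give $\bar f_{l+1}<\frac12$, that is, $w(v_{l+1})<0$. So all of $v_0,\dots,v_{L-1}$ are mispredicted. ■

**Proof of Theorem 2:** Let $\Lambda=\lceil\ln n\rceil+4$ and $L=Nn$. By Lemma 3 we can raise the weights of $\mathcal B_n$ to rational values while keeping its threshold cuts at most $\Lambda$. Join $N$ copies in series, identifying the last vertex of each with the first of the next. The result is a graph on $\{0,\dots,L\}$ whose threshold cuts are at most $\Lambda$. By Rayleigh's principle, each copy still satisfies the diameter bound of Lemma 4.

Apply Lemma 5. Since $\Lambda+2\le\ln n+C_s$, part (b) covers $V$ by $N$ sets of $r_s$-diameter at most $\kappa_s^{-s}(\ln n+C_s)^s/\Phi(u)=\rho_s$. Moreover $W\le L(\ln L+6)\le7L\ln L\le L^3$, so $8W\ln W\le200L\ln^2L$. Part (c) now gives the mistakes. ■

In these examples the cut size is large and the resistances are small. Their product, which is unchanged by scaling the weights, is the quantity that enters (1). A large cut is unavoidable in an unweighted example without ties, because each mistake then raises the mincut value by at least one.

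#### 4.2.1 The dependence on $p$

Let $M_s(p,x)$ be the largest number of mistakes that $p$-interpolation can make on a graph $\mathcal G$, over trial sequences consistent with a boolean labelling $u$ such that $\Phi(u)R_s(\mathcal G)\le x$.

**Corollary 6** *Fix $s\in(1,2]$. For $x\ge2$,*

$$M_s(1,x)=\Theta_s\big(\exp(\kappa_sx^{1/s})\big),$$

*and uniformly in $p\in(1,s]$,*

$$\ln M_s(p,x)=\min\Big\{\ln\frac1{p-1},\ \kappa_sx^{1/s}\Big\}\pm\mathcal O_s(\ln x).$$

*Both statements remain true for simple unweighted graphs and any fixed tie-breaking rule.*

**Proof:** The upper bounds follow from (6) and from (1), which gives $M_s(p,x)\le5x^2/(p-1)$ because $r_p\le r_s$.

For the lower bounds we use Theorem 2 with $N=1$. When $p=1$, take $n=\lfloor\exp(\kappa_sx^{1/s}-C_s)\rfloor$. When $p>1$, let $\lambda$ be the minimum in the statement and take $n=\lfloor e^{\lambda-C_s}/(200\kappa_s^2x^2)\rfloor$.

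Suppose $n\ge3$. In both cases $\ln n+C_s\le\kappa_sx^{1/s}$, so the example has $\Phi(u)R_s\le x$. In the second case we also have $200n\ln^2n\le e^\lambda\le1/(p-1)$. Hence at least $n$ mistakes are made. If $n<3$, the claims need only one mistake, which a single edge with opposite labels forces. ■

Thus the factor $1/(p-1)$ in (1) cannot be replaced by $(p-1)^{-\gamma}$ for any $\gamma<1$. This remains so even if we pass to ordinary resistance and allow an arbitrary polynomial in $\Phi R$.

#### 4.2.2 Wide diameter

Suppose that $\mathcal G$ is unweighted, $\Delta_k(\mathcal G)\le\Delta$ and $\Phi(u)\le\alpha k$, with $\Delta\ge e\alpha$. By (1) and (3), the choice $p=1+1/\ln(\Delta/\alpha)$ makes at most $1+4e^2\alpha^2\ln(\Delta/\alpha)$ mistakes. This is the logarithmic guarantee of [10, Section 4.2]. Although this exponent tends to $1$ as $\Delta/\alpha$ grows, it cannot be replaced by $1$.

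**Corollary 7** *Let $\alpha\ge2$ and $\Delta\ge64\alpha$ be integers. Consider all $k$, all simple unweighted graphs with $\Delta_k(\mathcal G)\le\Delta$, and all trial sequences consistent with a boolean labelling of cut size at most $\alpha k$. For any tie-breaking rule, the worst-case number $M$ of mistakes of $1$-interpolation satisfies*

$$(\Delta/\alpha)^{\alpha/4}\le M\le4e\,(\Delta/\alpha)^{32e\alpha}.$$

**Proof:** For the upper bound let $s=1+1/\ln(\Delta/\alpha)$. By (3),

$$(2\Phi(u)R_s)^{1/s}\le\alpha\big(2(\Delta/\alpha)^{s-1}\big)^{1/s}\le2e\alpha .$$

By (5), $\kappa_s\le16\ln(\Delta/\alpha)$. Now apply (7).

For the lower bound we use trees known from the layout of virtual paths [8]. Define ordered trees $\mathcal T(c,d)$, rooted at their first vertex. If $c=0$ or $d=0$ the tree is a single vertex. Otherwise place $\mathcal T(c-1,d)$ to the left of $\mathcal T(c,d-1)$ and join their roots by a unit edge. By induction, $\mathcal T(c,d)$ has $\binom{c+d}{c}$ vertices, depth at most $d$, and threshold cuts at most $c$.

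Take $c=\Lambda=\alpha-1$ and $d=\lfloor(\Delta-2)/6\rfloor\ge\Delta/8$. Apply Lemma 5 and set $k=Q$, so that $\Phi(u)=\alpha k$.

To join two vertices of $\mathcal G$, follow the tree path between their cliques, which has at most $2d$ edges. Across each tree edge, give the $k$ paths distinct edges of $\mathcal G$. Within each clique, join the entry and exit of each path, if they differ, through a private middle vertex that is not the entry or exit of any path. Part (a) of the lemma permits both choices. The paths are edge-disjoint and have length at most $2d+2(2d+1)\le\Delta$.

By part (c), the number of mistakes is at least

$$\binom{c+d}{c}-1\ge(d/c)^c\ge\big(\Delta/(8\alpha)\big)^{\alpha/2}\ge(\Delta/\alpha)^{\alpha/4}.\qquad■$$

## 5 Discussion

We have found, up to a constant factor, the best resistive-cover bound that survives the limit $p\to1$. Resistance and cut size do control mincut prediction, whatever the number of vertices. But both attractive features of (1), the additive covering number and the polynomial dependence on $\rho\Phi$, are lost in the limit.

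The proofs also settle an extremal question about graphs. The cutwidth of a weighted graph is the minimum, over vertex orderings, of the largest threshold cut. Apply Lemma 9 with $p=1$ and $s=2$ to the positions in an optimal ordering. It shows that on $n\ge6$ vertices, the product of cutwidth and resistance diameter is at least $(2/\pi^2)\ln^2(n/2e)$. Lemmas 3 and 4 show that the constant $2/\pi^2$ is best possible.

For $p>1$, Corollary 6 determines the worst case only up to a factor polynomial in $\Phi R_s$. We have not determined it up to a constant in the range where the two terms of the minimum are comparable.

## A Mistake bound analysis (Theorem 1)

In A.1 we turn a run of mistakes into a function of small power that numbers the mistaken vertices consecutively. In A.2 we show that a set of small resistance diameter cannot contain many vertices so numbered. In A.3 we combine the two.

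### A.1 Uncrossing the interpolants

Power is submodular:

$$P_p(f\vee g)+P_p(f\wedge g)\le P_p(f)+P_p(g).\tag{12}$$

On an edge where $f-g$ does not change sign, the two sides agree. On any other edge, the differences of $f\vee g$ and $f\wedge g$ lie between those of $f$ and $g$ and have the same sum, so the convexity of $|\cdot|^p$ applies.

Put $\phi_t:=2^{-p}P_p(w_t)$. This sequence is nondecreasing and lies in $[0,\Phi(u)]$.

**Lemma 8** *Let $t_1<\dots<t_m$ be mistaken trials with the same true label. There is $h\in\mathbb R^V$ with $h(i_{t_l})=l$ for $l=1,\dots,m$ and*

$$P_p(h)\le m^p\,(2^p\phi_{t_m}-\phi_{t_1}).$$

*For a mincut predictor, $P_1(h)\le m\,\phi_{t_m}$.*

**Proof:** By symmetry assume the label is $-1$, so that $w_{t_l}(i_{t_l})\ge0$. Let

$$U_j:=w_{t_j}\vee w_{t_{j+1}}\vee\dots\vee w_{t_m}.$$

This function is consistent with all trials before $t_j$. For $j<m$ so is $w_{t_j}\wedge U_{j+1}$, whose power is therefore at least $P_p(w_{t_j})$. By (12), $P_p(U_j)\le P_p(U_{j+1})$. Hence $P_p(U_j)\le2^p\phi_{t_m}$ for all $j$.

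The function $2(U_j\vee0)-1$ is also consistent with the trials before $t_j$, so $P_p(U_j\vee0)\ge\phi_{t_j}\ge\phi_{t_1}$. By (2), the function $g_j:=(U_j\wedge0)+1$ satisfies

$$P_p(g_j)\le2^p\phi_{t_m}-\phi_{t_1}.$$

For a mincut predictor $U_j$ is boolean, so $g_j=(U_j+1)/2$ and $P_1(g_j)\le\phi_{t_m}$.

If $l<j$ then $U_j(i_{t_l})=-1$ by consistency. If $l\ge j$ then $U_j(i_{t_l})\ge w_{t_l}(i_{t_l})\ge0$. So $g_j(i_{t_l})$ is $1$ for $j\le l$ and $0$ otherwise. Take $h=\sum_jg_j$ and apply the triangle inequality for $\|\cdot\|_{\mathcal G,p}$. ■

### A.2 Logarithmic test functions

If $Z,Z'$ are independent copies of a bounded random variable and $s\in(1,2]$, then [2]

$$\mathbb E|Z-Z'|^s\le2\,\mathbb E|Z|^s.\tag{13}$$

For $s=2$ this is immediate. For $s<2$, write $|z|^s$ as a positive multiple of $\int_0^\infty(1-\cos tz)\,t^{-1-s}dt$ and use $1-|\chi|^2\le2(1-\operatorname{Re}\chi)$ for the characteristic function $\chi$ of $Z$.

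**Lemma 9** *Let $s\in(1,2]$ and $p\in[1,s]$. Suppose that $\{a_1,\dots,a_m\}$ has $r_s$-diameter at most $\rho$, and that $h\in\mathbb R^V$ satisfies $h(a_l)=l$ for all $l$. Then*

$$m\le2e\,\exp\Big(\kappa_s\big(\rho\,P_p(h)/m\big)^{1/s}\Big).$$

**Proof:** We may assume $m>2e$. Let $F(\xi)=\ln\max(|\xi|,1)$. We first show that for all real $\xi,\eta$,

$$\int_{\mathbb R}|F(\xi-\theta)-F(\eta-\theta)|^s\,d\theta\le c_s|\xi-\eta|^p.\tag{14}$$

Replacing $F$ by $\ln|\cdot|$ can only increase the integrand. The substitution $z=(\xi-\theta)/(\eta-\theta)$ then bounds the integral by $c_s|\xi-\eta|$. By Minkowski's integral inequality and (5), the integral is also at most

$$|\xi-\eta|^s\int_{\mathbb R}|F'|^s=\frac{2|\xi-\eta|^s}{s-1}\le c_s|\xi-\eta|^s .$$

Since $1\le p\le s$, the smaller of these two bounds gives (14).

Let $\theta,\theta'$ be independent and uniform on $(0,m)$, and define the random function

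$$f(v):=F(h(v)-\theta)-F(h(v)-\theta').$$

Apply (13) and (14) on each edge $(i,j)$, with $Z=F(h_i-\theta)-F(h_j-\theta)$. This gives

$$\mathbb E\,P_s(f)\le2c_sP_p(h)/m .$$

Let $a=a_{\lceil\theta\rceil}$ and $a'=a_{\lceil\theta'\rceil}$. As $F$ vanishes on $[-1,1]$,

$$f(a')-f(a)=F(\lceil\theta'\rceil-\theta)+F(\lceil\theta\rceil-\theta').$$

The mean of $\ln|c-\theta|$ is least when $c=m/2$, where it equals $\ln(m/2e)$. So $\mathbb E[f(a')-f(a)]\ge2\ln(m/2e)$. For every outcome we have $|f(a')-f(a)|^s\le\rho P_s(f)$. Jensen's inequality now yields

$$\big(2\ln(m/2e)\big)^s\le2c_s\,\rho\,P_p(h)/m,$$

which is the claim because $\kappa_s^s=2^{1-s}c_s$. ■

### A.3 Proof of Theorem 1

Fix a cover of $X$ by $N=\mathcal N(X,\rho,r_s)$ sets of diameter at most $\rho$. Let $t_1<\dots<t_m$ be any mistaken trials that share a true label and whose vertices lie in one cover set. Lemmas 8 and 9 give

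$$m\le2e\,\exp\Big(\kappa_s\big(m^{p-1}\rho\,(2^p\phi_{t_m}-\phi_{t_1})\big)^{1/s}\Big).\tag{15}$$

When $p=1$, the quantity raised to the power $1/s$ is at most $2\rho\Phi(u)$. For a mincut predictor it can be replaced by $\rho\Phi(u)$. Summing over the two labels and the $N$ sets proves (7).

We turn to (6). Let $x_0$ be a sufficiently large constant depending only on $s$, and put

$$x=\max(\rho\Phi(u),x_0),\qquad\tau=x^{1/s},\qquad T=\lceil\tau\rceil\ge2,\qquad H=e^{\kappa_s\tau}.$$

It suffices to show $|\mathcal M|=\mathcal O_s(NH)$. If $p-1\ge x^{-2}$, then (1) and $r_p\le r_s$ give $|\mathcal M|\le N+4x^4$, which is enough.

Suppose instead that $p-1<x^{-2}$. Since $s>1$, we have $\tau^2=o(x^2)$ as $x\to\infty$. So for $x_0$ large enough,

$$2^p-2\le\frac1T,\qquad H^{2(p-1)}\le1+\frac1T,\qquad2e^{1+4\kappa_s}H<\lfloor H^2\rfloor.\tag{16}$$

Assign each trial $t$ to a phase $j\in\{1,\dots,T\}$ with $(j-1)x/T\le\rho\phi_t\le jx/T$. Classify the mistakes by label, cover set and phase. Take any $m$ mistakes from one class of phase $j$, where $1\le m\le H^2$. By (16),

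$$m^{p-1}\rho\,(2^p\phi_{t_m}-\phi_{t_1})\le\Big(1+\frac1T\Big)\frac{(j+2)x}{T}\le\frac{(j+4)x}{T}.$$

By concavity $z^{1/s}\le1+(z-1)/s$, and also $\frac14\le\tau/(sT)\le1$. Therefore

$$\Big(\frac{(j+4)x}{T}\Big)^{1/s}\le\tau+\frac{\tau}{sT}\,(j+4-T)\le\tau+4-\frac{T-j}4 .$$

Substituting into (15),

$$m\le2e^{1+4\kappa_s}\,H\,e^{-\kappa_s(T-j)/4}.\tag{17}$$

By (16), the right side is less than $\lfloor H^2\rfloor$. So no class contains $\lfloor H^2\rfloor$ mistakes, and (17) bounds the size of the whole class. Summing over labels, cover sets and phases,

$$|\mathcal M|\le\frac{4e^{1+4\kappa_s}}{1-e^{-\kappa_s/4}}\,NH.\qquad■$$
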